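# Sharp multi-step rates of relatively inexact gradient descent for every constant stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on $L$-smooth convex functions with constant stepsize $h/L$, when each gradient carries a relative error of at most $\delta$. Vernimmen and Glineur bounded the smallest squared gradient norm over $N$ steps and showed that their bound is tight for $h\le \frac{3}{2(1+\delta)}$. For every $0<h<\frac{2}{1+\delta}$, we prove that the worst-case rate is $1/(N\kappa+O(1))$, with $\kappa$ given in closed form. Our bound is never worse than theirs, and it can be better by an arbitrarily large factor. For $h<2/(1+\sqrt{\delta(2-\delta)})$ we obtain the exact rate once $N$ exceeds an explicit threshold. We then identify the asymptotically optimal stepsize. Finally, we show that the minimum over the iterates cannot be dropped: the rate of the last iterate has order exactly $N^{-\sqrt{1-\delta^2}}$.

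## 1. Introduction

### 1.1 Problem setup

Let $f:\mathbb R^n\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and assume that it attains its minimum $f_*$. We fix an inexactness level $\delta\in(0,1)$ and a normalized stepsize $h\in(0,\frac2{1+\delta})$.

**Algorithm 1 (relatively inexact gradient descent).** Given $x_0$, for $k=0,\dots,N-1$, take any $d_k$ with $\|d_k-\nabla f(x_k)\|\le\delta\|\nabla f(x_k)\|$ and set $x_{k+1}=x_k-\frac hLd_k$.

### 1.2 Relative inexactness and worst-case analysis

**Motivation.** Rounding and compression produce errors proportional to the gradient. Such errors can shorten, lengthen or rotate a step. To choose $h$, one needs to know which of these effects is most harmful over a long run.

**Previous work.** For $\delta=0$, Rotaru, Glineur and Patrinos [3] found the exact gradient-norm rate for all constant stepsizes. Relative errors on strongly convex functions are analyzed in [4, 5], and lower bounds for general first-order methods appear in [6].

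The closest work is that of Vernimmen and Glineur [1]. They prove a one-step inequality with three stepsize regimes and sum it over $N$ steps. Zhao [2] proved their conjecture that the one-step inequality is tight in the intermediate regime, and explicitly left the sharp multi-step constant open.

### 1.3 Contributions

**Type of convergence analysis.** Let $\tau_N$ and $\sigma_N$ be the smallest constants such that every run of Algorithm 1, in every dimension, satisfies
$$\tfrac1L\min_{1\le k\le N}\|\nabla f(x_k)\|^2\le\tau_N\,(f(x_0)-f_*),\qquad \tfrac1L\|\nabla f(x_N)\|^2\le\sigma_N\,(f(x_0)-f_*).$$

**The known bound.** Put $h_L=\frac3{2(1+\delta)}$, $h_R=\frac{3\delta+2-\sqrt{4-3\delta^2}}{2\delta(1+\delta)}$ and
$$\rho=\begin{cases}h(1-\delta),&h<h_L,\\[2pt] h-1+\frac{h\tilde\lambda}2+\frac{h-1}{2\tilde\lambda},&h_L\le h\le h_R,\\[2pt] \frac12\big((1-h(1+\delta))^{-2}-1\big),&h>h_R,\end{cases}$$
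where $\tilde\lambda$ is the largest real root of
$$[(\delta^2-1)h^2+2h]t^3+[2(\delta^2-1)h^2+5h-4]t^2+[(\delta^2-1)h^2+4h-4]t+h-1.$$

**Theorem 1.1** ([1, Theorems 2.3 and 3.1]; see also [2, Theorem 2.1]). *The constant $\rho$ is positive, and every step satisfies*
$$f(x_k)-f(x_{k+1})\ge\tfrac\rho L\|\nabla f(x_{k+1})\|^2.\tag{1}$$
*Consequently $\tau_N\le1/(N\rho+\frac12)$.*

**Main theorem.** The long-run behavior has only two regimes, separated by
$$h_c=\frac{2}{1+\sqrt{\delta(2-\delta)}}.$$
We have $h_L\le h_c<\frac2{1+\delta}$, where the first inequality reduces to $(5\delta-1)^2\ge0$. Define
$$\kappa=\begin{cases}h(1-\delta),&h\le h_c,\\[4pt] \dfrac{(1+\sqrt{h-1})^2}{2}\Big(1-\dfrac{h^2\delta^2}{(2-h)^2}\Big),&h> h_c,\end{cases}$$
and
$$w=\max\Big\{\tfrac{h(1-\delta)}2,\ \sqrt{(h-1)_+}\Big\},\qquad\lambda=\frac w{1-w}.\tag{2}$$
Let $\rho_0=\rho$. For $k\ge1$, let
$$\rho_k=\min\Big\{\kappa,\ \rho\Big(\frac{\lambda-\rho}{\lambda-\kappa}\Big)^k\Big\}\ \text{ if }\lambda>\kappa,\qquad\rho_k=\kappa\ \text{ if }\lambda\le\kappa.$$

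**Theorem 1.2.** *For all $\delta\in(0,1)$, $h\in(0,\frac2{1+\delta})$ and $N\ge1$,*
$$\frac1{N\kappa+\frac12}\ \le\ \tau_N\ \le\ \frac1{\rho_0+\dots+\rho_{N-1}+\frac12}.$$
*Here $\rho\le\rho_k\le\kappa$, and $\rho_k=\kappa$ for all large $k$. Hence $1/\tau_N=N\kappa+O(1)$ for fixed $h$ and $\delta$.*

*If $h<h_c$, then $\tau_N=1/(Nh(1-\delta)+\frac12)$ for all $N\ge N_0$, with $N_0$ given in Theorem 3.3. If $h>h_c$, this equality fails for every $N$.*

For each $\delta$ and each $N\ge2$, the upper bound is strictly smaller than that of Theorem 1.1 at every $h>h_L$, with at most one exception. At an exceptional stepsize both bounds are exact.

The asymptotic gain $\kappa/\rho$ is about $5$ at $(\delta,h)=(0.1,1.65)$ and about $20$ at $(0.01,1.9)$. It is unbounded: along $h=h_c$ with $\delta\to0$, we have $\kappa\to2$ and $\rho\to0$.

**The last iterate.** With exact gradients, the best and last iterates have the same rate. Any positive relative error separates them.

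**Theorem 1.3.** *For fixed $\delta\in(0,1)$ and $h\in(0,\frac2{1+\delta})$, we have $\sigma_N=\Theta\big(N^{-\sqrt{1-\delta^2}}\big)$.*

### 1.4 Performance estimation

Our upper bounds are weighted sums of interpolation inequalities, as in the performance estimation framework [7, 8]. No step relies on numerical computation. Replacing $f$ by $f/L$, we take $L=1$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and
$$\theta=h-1,\qquad r=h\delta,\qquad\nu=h(1-\delta),$$
$$z_k=x_k-g_k,\qquad\varphi_k=f_k-\tfrac12\|g_k\|^2,\qquad v_k=z_k-z_{k+1},\qquad\Delta_k=g_k-g_{k+1}.$$
The stepsize range gives $|\theta|+r<1$. Also, $h\le h_c$ is equivalent to $4\theta\le\nu^2$.

The standard inequalities $f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac12\|g_i-g_j\|^2$ (see [8]), applied to the iterates and a minimizer, become
$$Q_{ij}:=\varphi_i-\varphi_j-\langle g_j,z_i-z_j\rangle\ge0,\qquad\varphi_i\ge f_*.$$

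### 1.5 Paper organization

Section 2 derives a family of one-step inequalities. Section 3 proves Theorem 1.2 and finds the optimal stepsize. Section 4 proves Theorem 1.3, and Section 5 concludes.

## 2. One step of the method

### 2.1 A decrease inequality involving both gradients

Inequality (1) uses only the new gradient. Its worst case generally has $\|g_k\|\ne\|g_{k+1}\|$, so it cannot be repeated at a constant gradient norm. We therefore put weight on both gradients, as is done for exact steps in [3]. The proof completes a square in the same three constraints as [1, 2].

**Lemma 2.1.** *For any $w\in(0,h/2)$, set*
$$\eta=h-2w,\quad\lambda=\frac w{1-w},\quad\zeta=\theta+\eta\lambda=w-\frac{w^2-\theta}{1-w},\quad c=\frac{w^2-\theta}{2(1-w)^2},$$
$$\psi=\frac{h^2-r^2-4w^2}{2\eta}=\nu-\frac{(\eta-r)^2}{2\eta},\qquad\xi_k=v_k-2wg_{k+1}-\zeta\Delta_k.$$
*Then*
$$f_k-f_{k+1}\ge\lambda\|g_{k+1}\|^2+(\psi-\lambda)\|g_k\|^2+c\|\Delta_k\|^2+\frac{\|\xi_k\|^2}{2\eta}+\lambda Q_{k+1,k}.\tag{3}$$

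*Proof.* Let $m=hg_{k+1}+\theta\Delta_k$ and $V=2wg_{k+1}+\zeta\Delta_k$. Since $v_k-m=h(d_k-g_k)$, we have $\|v_k-m\|\le r\|g_k\|$. Expanding $\|v_k-V\|^2-\|v_k-m\|^2$ therefore gives
$$2\langle m-V,v_k\rangle\ge\|m\|^2-\|V\|^2-r^2\|g_k\|^2+\|\xi_k\|^2.\tag{4}$$

On the left, $m-V=\eta(g_{k+1}-\lambda\Delta_k)$, while
$$\langle g_{k+1},v_k\rangle=\varphi_k-\varphi_{k+1}-Q_{k,k+1},\qquad\langle\Delta_k,v_k\rangle=Q_{k,k+1}+Q_{k+1,k}.$$
So the left side of (4) is at most $2\eta(\varphi_k-\varphi_{k+1}-\lambda Q_{k+1,k})$.

On the right, put $D=\|g_k\|^2-\|g_{k+1}\|^2$ and use $2\langle g_{k+1},\Delta_k\rangle=D-\|\Delta_k\|^2$. The first three terms become
$$(h^2-4w^2-r^2)\|g_{k+1}\|^2+(h\theta-2w\zeta-r^2)D+\big(\zeta(2w-\zeta)-\theta\big)\|\Delta_k\|^2.$$
Using $w(1+\lambda)=\lambda$ and $2w-\zeta=1-\eta(1+\lambda)$, these coefficients equal $2\eta\psi$, $2\eta(\psi-\lambda-\frac12)$ and $2\eta c$. Divide by $2\eta$ and add $D/2$ to both sides. ∎

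Until Section 4, $w$ is given by (2).

- If $h\le h_c$, then $w=\nu/2$, $\eta=r$, $c\ge0$ and $\psi=\nu$.
- If $h>h_c$, then $w=\sqrt\theta$, $\eta=(1-w)^2<r$, $c=0$ and $\psi=\frac{(2-h)^2-r^2}{2(1-w)^2}<\nu$.

In the second case $2-h=1-w^2$, so $\psi=\kappa$ in both cases. Hence
$$f_k-f_{k+1}\ge\lambda\|g_{k+1}\|^2+(\kappa-\lambda)\|g_k\|^2.\tag{5}$$

### 2.2 Tightness and comparison with the known constant

For $a>0$, let $H_a(u)=u^2/2$ if $|u|\le a$, and $H_a(u)=a|u|-a^2/2$ otherwise. We use the $1$-smooth convex function
$$f(u,u')=H_a(u)+\tfrac12u'^2,\tag{6}$$
which Zhao [2] used for the one-step problem.

Start far enough along the linear part of $H_a$, with gradient $(a,b_0)$. The step $x_0-x_1=(S,b_0+b_1)$ leads to gradient $(a,-b_1)$, and $h(d_0-g_0)=(S-ha,\,b_1-\theta b_0)$. Whenever the radicand below is nonnegative, the smallest admissible $S$ gives the decrease
$$J(a,b_0,b_1)=ha^2-a\sqrt{r^2(a^2+b_0^2)-(b_1-\theta b_0)^2}+\tfrac12(b_0^2-b_1^2).$$

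Since $\eta\le r<2-h$, there are $a>0$ and $b\ge0$ with
$$a^2+b^2=1,\qquad\eta^2a^2+(2-h)^2b^2=r^2.\tag{7}$$
If $h\le h_c$, then $a=1$. Otherwise $(2-h)^2-\eta^2=4w(1-w)^2$, so $a^2=\frac{(2-h)^2-r^2}{4w(1-w)^2}$. In both cases
$$J(a,b,b)=2wa^2=\kappa,\tag{8}$$
and this step attains equality in (5).

**Proposition 2.2.** *We have $\rho\le\kappa$. For each $\delta$, equality holds for at most one $h>h_L$.*

*Proof.* By (1), $J(a,b_0,b_1)\ge\rho(a^2+b_1^2)$. Hence (8) gives $\rho\le\kappa$.

Suppose $h_L<h\le h_c$. For fixed $t$ and $\varepsilon\to0$,
$$J(1,\varepsilon,t\varepsilon)-\nu(1+t^2\varepsilon^2)=\frac{\varepsilon^2}{2r}\big[(1-r-2r\nu)t^2-2\theta t+\theta^2+r-r^2\big]+O(\varepsilon^4).$$
The bracket has discriminant $4r\nu^2(2h(1+\delta)-3)>0$, so it is negative for some $t$. Thus $\rho<\nu=\kappa$.

Suppose $h>h_c$ and $\rho=\kappa$. Then $b>0$, and $b_0=b$ is a local minimizer of $J(a,b_0,b)$. The derivative there is $b\,[1-(r^2+\theta(1-\theta))/\eta]$. It vanishes exactly when
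$$\delta^2(1+w^2)^2=(1-w)(1-w-w^2-w^3).$$
On $(0,1)$ the left side increases, and the right side decreases as long as it is positive. There is at most one solution. ∎

## 3. Several steps

### 3.1 Upper bound on the rate

When $\lambda>\kappa$, summing (5) leaves a negative multiple of $\|g_0\|^2$. We avoid this by starting with (1) and moving gradually to (5).

**Theorem 3.1.** *For every $N\ge1$, we have $1/\tau_N\ge\frac12+\sum_{k=0}^{N-1}\rho_k$.*

*Proof.* If $\rho=\kappa$, this is Theorem 1.1. Otherwise let $\omega_k=\frac{\rho_k-\rho}{\kappa-\rho}\in[0,1]$ and $\beta_k=\omega_k(\lambda-\kappa)$. Combining (5) and (1) with weights $\omega_k$ and $1-\omega_k$ gives
$$f_k-f_{k+1}\ge(\rho_k+\beta_k)\|g_{k+1}\|^2-\beta_k\|g_k\|^2.$$
Here $\beta_0=0$ and $\rho_k+\beta_k=(1-\omega_k)\rho+\omega_k\lambda>0$. Sum over $k$ and add $f_N-f_*\ge\frac12\|g_N\|^2$:
$$f_0-f_*\ge\sum_{k=1}^{N-1}(\rho_{k-1}+\beta_{k-1}-\beta_k)\|g_k\|^2+\big(\rho_{N-1}+\beta_{N-1}+\tfrac12\big)\|g_N\|^2.$$
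The coefficients add up to $\frac12+\sum_{k<N}\rho_k$, so it remains to check that they are nonnegative.

If $\lambda\le\kappa$, this follows from $\beta_k\le0$. If $\lambda>\kappa$, let $q=\frac{\lambda-\rho}{\lambda-\kappa}>1$. Then $\rho_k\le q\rho_{k-1}$, so $\beta_k-\beta_{k-1}=\frac{\rho_k-\rho_{k-1}}{q-1}\le\rho_{k-1}$. ∎

When $\rho<\kappa<\lambda$, we have $\rho_k=\kappa$ for $k\ge\log(\kappa/\rho)/\log q$. In all other cases $\rho_k=\kappa$ for $k\ge1$.

### 3.2 Lower bound on the rate

The step in (8) preserves the gradient norm, and it can be repeated on the same function.

**Theorem 3.2.** *For every $N\ge1$, there is a run on $\mathbb R^2$ with $\|g_0\|=\dots=\|g_N\|=1$ and $f_0-f_*=N\kappa+\frac12$.*

*Proof.* Take (6) with $a,b$ from (7), and set
$$x_k=\big(a+2wa(N-k),\ (-1)^kb\big).$$
Then $g_k=(a,(-1)^kb)$ has norm one. By (7), the vector
$$x_k-x_{k+1}-hg_k=\big(-\eta a,\ (-1)^k(2-h)b\big)$$
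has norm $r$, so every step is admissible. Finally, $f_*=0$ and $f_0=2wa^2N+\frac12=N\kappa+\frac12$. ∎

Above $h_c$, part of the error sustains an oscillation in the quadratic coordinate, and the rest slows the descent in the linear coordinate.

### 3.3 Exact rate below the critical stepsize

For $h<h_c$, we can remove the bounded loss from the first steps. We use inequalities linking early iterates to $x_N$, a device that Kim and Fessler [9] used with exact gradients.

**Theorem 3.3.** *Let $h<h_c$, so that $w=\nu/2$, $c>0$ and $e:=w-\theta_+>0$. Put*
$$M=1+\lceil\lambda/e\rceil,\qquad N_0=M+\frac{M^2(4+1/c)}{2\nu}.$$
*Then $\tau_N=1/(N\nu+\frac12)$ for every $N\ge N_0$.*

*Proof.* By Theorem 3.2, only the upper bound is needed. Set $\varepsilon=1/(4+1/c)$, $m=\min_{1\le k\le N}\|g_k\|^2$, $p_k=\frac12(g_k+g_{k+1})$ and
$$\Gamma_k=\|v_k-\nu g_{k+1}\|^2+2\nu Q_{k+1,k},\qquad\Gamma=\sum_{k=0}^{N-1}\Gamma_k.$$

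*Step 1: two decrease inequalities.* We have $\eta=r<1$ and $-1<\theta<\zeta<w<1$. By the Cauchy–Schwarz inequality,
$$\|v_k-\nu g_{k+1}\|^2=\|\xi_k+\zeta\Delta_k\|^2\le\Big(2r+\frac{\zeta^2}c\Big)\Big(\frac{\|\xi_k\|^2}{2r}+c\|\Delta_k\|^2\Big).$$
The first factor is at most $1/\varepsilon$, and $2\nu\varepsilon\le w\le\lambda$. Thus (3) gives
$$f_k-f_{k+1}\ge\lambda\|g_{k+1}\|^2+(\nu-\lambda)\|g_k\|^2+\varepsilon\Gamma_k.\tag{9}$$

Next, $Q_{k,k+1}\ge0$ and the error bound give
$$f_k-f_{k+1}\ge h\langle g_k,g_{k+1}\rangle-r\|g_k\|\|g_{k+1}\|+\tfrac12\|\Delta_k\|^2\ge w(\|g_k\|^2+\|g_{k+1}\|^2)-\tfrac{\theta_+}2\|\Delta_k\|^2.$$
By the parallelogram identity, this reads
$$f_k-f_{k+1}\ge e(\|g_k\|^2+\|g_{k+1}\|^2)+2\theta_+\|p_k\|^2.\tag{10}$$

*Step 2: a lower bound on the early averages.* Let $0\le j<M$ and $p\in\{g_j,p_j\}$. From $Q_{N,j}\ge0$ and $Q_{N,j+1}\ge0$,
$$\langle p,z_{j+1}-z_N\rangle\ge\varphi_{j+1}-\varphi_N-Q_{j+1,j}.$$
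Since $\varphi_k-\varphi_{k+1}\ge\langle g_{k+1},v_k\rangle$, it follows that
$$\sum_{k=j+1}^{N-1}\langle p-g_{k+1},v_k\rangle\ge-Q_{j+1,j}.$$
Expanding $\|v_k-\nu p\|^2\ge0$ shows that
$$2\nu\langle p-g_{k+1},v_k\rangle\le\|v_k-\nu g_{k+1}\|^2+\nu^2(\|p\|^2-m).$$
Summing, and using $N-j-1\ge N-M$, we obtain
$$\|p\|^2-m\ge-\frac\Gamma{\nu^2(N-M)}.\tag{11}$$

*Step 3: summation.* Give (9) the weight $\omega_k=\min\{1,(k+1)/M\}$ and (10) the weight $1-\omega_k$. In each inequality, the coefficients of $\|g_k\|^2$, $\|g_{k+1}\|^2$ and $\|p_k\|^2$ add up to $\nu$. Hence
$$f_0-f_N-N\nu m\ge\sum_{k=0}^N\alpha_k(\|g_k\|^2-m)+2\theta_+\sum_{k=0}^{M-1}(1-\omega_k)(\|p_k\|^2-m)+\frac{\varepsilon\Gamma}M.$$
Here $\alpha_N=\lambda$ and $\alpha_0=\frac{(M-1)e+\nu-\lambda}M\in[0,w]$. For $0<k<N$,
$$\alpha_k=(2-\omega_{k-1}-\omega_k)e+\omega_k\nu-(\omega_k-\omega_{k-1})\lambda\ge e-\lambda/M\ge0.$$

Drop the nonnegative terms $k\ge1$ of the first sum. Apply (11) to $g_0$ and to the $p_k$, whose total weight is $\alpha_0+\theta_+(M-1)\le Mw$. This gives
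$$f_0-f_N-N\nu m\ge\Gamma\Big(\frac\varepsilon M-\frac M{2\nu(N-M)}\Big)\ge0.$$
Adding $f_N-f_*\ge m/2$ finishes the proof. ∎

For $h>h_c$ we have $\kappa<\nu$, so Theorem 3.2 rules out this formula for every $N$. This completes the proof of Theorem 1.2.

### 3.4 The optimal stepsize

**Corollary 3.4.** *The limit $\lim_{N\to\infty}N\tau_N=1/\kappa$ has the unique minimizer $h_\star=1+w_\star^2$, where $w_\star$ is the unique solution in $(0,1)$ of*
$$\chi(w):=\frac{(1+w)(1-w)^3}{(1+w^2)(1+2w-w^2)}=\delta^2.$$
*At this stepsize, $\kappa=\dfrac{2w_\star(1+w_\star)}{1+2w_\star-w_\star^2}$.*

*Proof.* The function $\kappa$ increases on $(0,h_c]$. The formula $\kappa=\nu-(\eta-r)^2/(2\eta)$ shows that its right derivative at $h_c$ is $1-\delta>0$. It tends to $0$ as $h\to\frac2{1+\delta}$. Its maximum is therefore at a critical point above $h_c$, where
$$\kappa=\frac{(1+w)^2}2-\frac{\delta^2(1+w^2)^2}{2(1-w)^2},\qquad\frac{d\kappa}{dw}=(1+w)\Big(1-\frac{\delta^2}{\chi(w)}\Big).$$
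On $[0,1]$, the numerator of $\chi$ decreases and its denominator increases. So $\chi$ decreases strictly from $1$ to $0$, and the critical point is unique. Substituting $\delta^2=\chi(w_\star)$ gives the value of $\kappa$. ∎

The stepsize $h_R$ is recommended in [1] on numerical grounds. For $\delta=0.1$ we have $h_R\approx1.40$ and $h_\star\approx1.55$. As $\delta\to0$, they tend to $3/2$ and $2$ respectively.

**Remark 3.5.** Suppose the minimum in the criterion also includes $x_0$. If $\lambda\le\kappa$, both coefficients in (5) are nonnegative. Summing (5) and using Theorem 3.2 then gives the exact rate $1/(N\kappa+\frac12)$ for every $N$.

At $h_\star$, the condition $\lambda\le\kappa$ means $w_\star\le\sqrt2-1$, or $\delta^2\ge\chi(\sqrt2-1)=(2-\sqrt2)/4$. For this criterion and $\delta\ge\sin(\pi/8)\approx0.383$, the stepsize $h_\star$ is thus exactly optimal for all $N$ simultaneously.

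## 4. The last iterate

This section proves Theorem 1.3. Let $\gamma=\sqrt{1-\delta^2}$ and $t_k=N-k+T$, where $T$ is a sufficiently large constant depending only on $h$ and $\delta$. The constants in $O(\cdot)$ depend only on $h$ and $\delta$, and not on $T$.

### 4.1 Upper bound

We build a potential from a moving average of affine minorants. This is in the spirit of the dynamic multipliers of [5, 10], with an averaging window that varies in time.

*Step 1: preparation.* Smoothness gives
$$f_k-f_{k+1}\ge\tfrac12\big(\|g_k\|^2-\|hd_k-g_k\|^2\big)\ge\varepsilon_0\|g_k\|^2,\qquad\varepsilon_0=\tfrac12\big(1-(|\theta|+r)^2\big)>0.\tag{12}$$
Add a constant to $f$ so that $\varphi_N=0$. Then $f_k\ge f_N=\frac12\|g_N\|^2\ge0\ge f_*$.

Apply Lemma 2.1 with $2w=s:=h\gamma$. Then $\psi=0$, $\eta=h(1-\gamma)$ and $w^2-\theta=((2-h)^2-r^2)/4>0$. Hence $c>0$, $\zeta<w$, and $\mu:=s-\zeta=1-\eta(1+\lambda)$ lies in $(0,1)$.

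Put $X_k=z_k+\mu g_k$ and $F_k=\varphi_k+\frac\mu2\|g_k\|^2$. Then $\xi_k=X_k-X_{k+1}-sg_k$, and (3) gives
$$\|\xi_k\|^2\le2\eta\big(f_k+\lambda\|g_k\|^2-f_{k+1}-\lambda\|g_{k+1}\|^2\big).\tag{13}$$
Moreover,
$$F_i-F_j-\langle g_j,X_i-X_j\rangle=Q_{ij}+\tfrac\mu2\|g_i-g_j\|^2\ge0.\tag{14}$$

*Step 2: averaging.* With $\omega_k=t_k^{-1/2}$, define affine functions by $\ell_N=0$ and
$$\ell_k(x)=(1-\omega_k)\ell_{k+1}(x)+\omega_k\big(F_k+\langle g_k,x-X_k\rangle\big).$$
Let $y_k$ be the slope of $\ell_k$, so that $y_k-y_{k+1}=\omega_k(g_k-y_{k+1})$. Set
$$E_k=\ell_k(X_k),\qquad U_k=\sqrt{t_k}\,\|y_k\|^2,\qquad Z_k=X_k-z_N-2s\sqrt{t_k}\,y_k.$$
By (14), $\ell_j(X_k)\le\max\{F_k,0\}\le f_k$ for all $j$ and $k$. In particular, $E_k\le f_k$ and $F_k-\ell_{k+1}(X_k)\ge-\frac12\|g_k\|^2$.

Fix $k<N$. Write $t=t_{k+1}$, $y=y_{k+1}$ and $n_k=\|g_k\|^2+\|y\|^2$. The definitions give
$$\begin{aligned}
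E_k-E_{k+1}&\ge\langle y,X_k-X_{k+1}\rangle-\tfrac{\omega_k}2\|g_k\|^2,\\
U_k-U_{k+1}&=2\langle y,g_k-y\rangle+O(t^{-1/2})\,n_k,\\
W_k:=Z_k-Z_{k+1}+sg_k&=\xi_k+2sy+O(t^{-1/2})\,y.
\end{aligned}\tag{15}$$
Since $\|\Delta_k\|\le h\|d_k\|\le2\|g_k\|$, we have $\|\xi_k\|=O(\|g_k\|)$. Therefore
$$\|W_k\|^2=\|\xi_k\|^2+4s\langle y,X_k-X_{k+1}\rangle-4s^2\langle y,g_k-y\rangle+O(t^{-1/2})\,n_k.\tag{16}$$

Define
$$\Psi_k=\frac{\eta(f_k+\lambda\|g_k\|^2)+2sE_k-s^2U_k}{h(1+\gamma)},\qquad\Psi'_k=f_k-\frac{\varepsilon_0}2U_k.$$
From (12), (13), (15), (16) and $2\langle y,g_k-y\rangle\le\|g_k\|^2-\|y\|^2$, we obtain
$$\Psi_k-\Psi_{k+1}\ge\frac{\|W_k\|^2}{2h(1+\gamma)}-O(t^{-1/2})\,n_k,\qquad\Psi'_k-\Psi'_{k+1}\ge\Big(\frac{\varepsilon_0}2-O(t^{-1/2})\Big)n_k.\tag{17}$$
Also $\eta+2s=h(1+\gamma)$, and $Q_{N,k}\ge0$ reads $\varphi_k\le\langle g_k,z_k-z_N\rangle$. Hence
$$\max\{\Psi_k,\Psi'_k\}\le f_k+\lambda\|g_k\|^2\le\langle g_k,Z_k\rangle+O(t^{1/2})\,n_k.\tag{18}$$

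*Step 3: the potential.* Define the weights
$$S(t)=t^{-\gamma}-t^{-\gamma-1/4},\quad B(t)=\tfrac1{16}t^{-\gamma-1/4},\quad A=S-B,\quad R(t)=\frac{S(t)-S(t+1)}{2s}.$$
For large $T$, both $A$ and $B$ are positive and decreasing on $[T,\infty)$, and so $R>0$. Let
$$\Phi_k=A(t_k)\Psi_k+B(t_k)\Psi'_k-R(t_k)\|Z_k\|^2.$$

To bound $\Phi_k-\Phi_{k+1}$, use the two inequalities in (17) with weights $A(t)$ and $B(t)$. Use (18) with total weight $S(t)-S(t+1)=2sR(t)$. Finally, use $\|Z_k\|^2-\|Z_{k+1}\|^2\le2\langle Z_k,W_k-sg_k\rangle$ with weight $R(t)$. The terms in $\langle g_k,Z_k\rangle$ cancel, leaving
$$\begin{aligned}\Phi_k-\Phi_{k+1}\ge{}&\frac{A(t)}{2h(1+\gamma)}\|W_k\|^2-2R(t)\langle Z_k,W_k\rangle+\big(R(t)-R(t+1)\big)\|Z_k\|^2\\&+t^{-\gamma}\Big(\frac{\varepsilon_0}{32}t^{-1/4}-O(t^{-1/2})\Big)n_k.\end{aligned}$$
The second line is nonnegative for large $T$. For the first line, Taylor expansion gives
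$$\frac{A(t)\,(R(t)-R(t+1))}{2h(1+\gamma)R(t)^2}=\frac{\gamma A(t)S''(t)}{(1+\gamma)S'(t)^2}+O(t^{-1})=1+\Big(\frac3{16\gamma(1+\gamma)}-\frac1{16}\Big)t^{-1/4}+O(t^{-1/2}).$$
Since $\gamma(1+\gamma)<2$, this exceeds $1$ for large $T$, so the quadratic form is nonnegative. Thus $\Phi_N\le\Phi_0$.

At the last iterate, $\Psi_N\ge0$, $\Psi'_N=\frac12\|g_N\|^2$ and $Z_N=\mu g_N$. At the first, we use the first inequality of (18) and $\|g_0\|^2\le2(f_0-f_*)$. Together these give
$$\big(\tfrac12B(T)-R(T)\big)\|g_N\|^2\le\Phi_N\le\Phi_0\le N^{-\gamma}(1+2\lambda)(f_0-f_*).$$
Because $R(T)=O(T^{-\gamma-1})$, the left coefficient is positive for large $T$. Hence $\sigma_N$ is at most a constant times $N^{-\gamma}$. ∎

### 4.2 Lower bound

We construct a run whose gradient norm grows. Define
$$e_k=\frac{1-\gamma}{1+\gamma}\Big(1-\frac1{r^2t_k}\Big),\qquad q_k=\Big(1-\frac\gamma{t_{k+1}}\Big)^2,\qquad G_0=1,\quad G_{k+1}=G_k\,\frac{1-q_ke_k}{1-e_{k+1}}.$$
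Then
$$\frac{G_{k+1}}{G_k}-1=\frac{e_{k+1}-q_ke_k}{1-e_{k+1}}=\frac{1-\gamma}{t_k}+O(t_k^{-2}).$$
For large $T$ we therefore have $0<e_k<1$ and $0\le G_{k+1}-G_k\le G_k/t_k$. Taking logarithms and summing gives $G_N\ge c_0N^{1-\gamma}$, with $c_0>0$ independent of $N$.

In $\mathbb R^{N+1}$, put
$$g_k=\big(1,\sqrt{G_1-G_0},\dots,\sqrt{G_k-G_{k-1}},0,\dots,0\big),$$
$$y_0=(1-\sqrt{e_0})\,g_0,\qquad y_{k+1}=y_k+\frac\gamma{t_{k+1}}(g_k-y_k),\qquad x_k=g_k+ht_ky_k.$$
Then $\|g_k\|^2=G_k$, and $y_k$ is nonnegative and supported on the first $k+1$ coordinates. In particular, $g_{k+1}-g_k$ is orthogonal to $g_k-y_k$. This gives
$$\|g_{k+1}-y_{k+1}\|^2=G_{k+1}-G_k+q_k\|g_k-y_k\|^2,$$
so $\|g_k-y_k\|^2=e_kG_k$ by induction.

Let $P=\operatorname{conv}\{0,g_0,\dots,g_N\}$ and
$$f(x)=\max_{g\in P}\big\{\langle g,x\rangle-\tfrac12\|g\|^2\big\}.$$
Smoothed piecewise linear functions of this kind are a standard source of lower bounds (see, e.g., [11]). The function $f$ is convex with minimum $0$. Its gradient is the projection onto $P$, so it is $1$-smooth.

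The sign and support of $y_k$ give $\langle g-g_k,y_k\rangle\le0$ for all $g\in P$. Thus $\nabla f(x_k)=g_k$. Moreover,
$$x_k-x_{k+1}-hg_k=-h(1+\gamma)(g_k-y_k)-(g_{k+1}-g_k).$$
The squared norm of this vector is $(r^2-1/t_k)G_k+G_{k+1}-G_k\le r^2G_k$, so every step is admissible. Finally, $f(x_0)\le h(N+T)+\frac12$, and therefore
$$\sigma_N\ge\frac{c_0N^{1-\gamma}}{h(N+T)+\frac12}.$$
This completes the proof of Theorem 1.3. ∎

## 5. Conclusion

We determined the sharp asymptotic best-iterate constant of relatively inexact gradient descent for every stepsize in $(0,\frac2{1+\delta})$. The three one-step regimes of [1] reduce to two in the long run, and a planar trajectory attains the constant in both. The last iterate is polynomially slower for every $\delta>0$.

Some finite-horizon questions remain open. When $\rho<\kappa$, our bounds on $1/\tau_N$ still differ by a bounded additive term if $h\ge h_c$, or if $h<h_c$ and $N<N_0$. We have not optimized $N_0$, and Theorem 1.3 gives the order of $\sigma_N$ but not its leading constant.

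## References

[1] P. Vernimmen, F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. *Neurocomputing* 660 (2026), 131883. arXiv:2506.17145.

[2] J. Zhao. A two-dimensional extremizer for relatively inexact gradient descent. arXiv:2610.00156.

[3] T. Rotaru, F. Glineur, P. Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. arXiv:2406.17506.

[4] E. de Klerk, F. Glineur, A. Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. *SIAM J. Optim.* 30 (2020), 2053–2082.

[5] O. Gannot. A frequency-domain analysis of inexact gradient methods. *Math. Program.* 194 (2022), 975–1016.

[6] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

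[7] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145 (2014), 451–482.

[8] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017), 307–345.

[9] D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.* 188 (2021), 192–219.

[10] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26 (2016), 57–95.

[11] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity* 39 (2017), 1–16.
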